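# Sharp distribution-free recognition bounds for randomized solutions of the trace-ratio problem

Claude

*Autonomous unpublished manuscript*

**Abstract**
Large trace-ratio problems can be solved inexactly in the subspace returned by a randomized singular value decomposition of the training data. We determine how much the training trace ratio of such a solution says about its recognition error, assuming only independent, identically distributed samples. Consider two classes, $n$ centered samples, $\ell$ Gaussian test vectors and $q$ power iterations. We prove that, with high probability, every projection in the computed subspace with trace ratio $1-\eta$ has nearest-centroid error at most an absolute constant times
$$\eta+\ell/n+(\eta\ell/n)^{1/(q+2)}.$$
All three terms are necessary, and the upper bound extends to any number of classes. If $q+1=o(\log(n/(\ell+k)))$ for $k$ classes, the clipped within-class scatter of new samples is asymptotically no larger than that of the training samples. For two classes this condition is also necessary. The exact truncated solution has no such guarantee: already at rank one it can have trace ratio $1$ and error $0.49$. We also derive a rule for the target rank that needs no regularization parameter.

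**Keywords** Trace-ratio problem · Linear discriminant analysis · Randomized singular value decomposition (RSVD) · Power iteration · Distribution-free bound

## 1 Introduction

Linear discriminant analysis optimizes a criterion on training samples, in the hope that new samples will then be recognized correctly. Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent samples from a distribution on $\mathbb R^d\times\{1,\dots,k\}$. Put $X=[\mathbf x_1,\dots,\mathbf x_n]$, let $Y\in\{0,1\}^{n\times k}$ be the class indicator matrix, and let $L_T=I-\mathbf 1\mathbf 1^T/n$. With $H_T=XL_T$, the scatter matrices are
$$S_T=H_TH_T^T,\qquad S_W=X(I-P_Y)X^T,\qquad S_B=S_T-S_W .$$
The *trace-ratio problem* asks for an orthonormal $V\in\mathbb R^{d\times s}$ that maximizes
$$\rho(V)=\frac{tr(V^TS_BV)}{tr(V^TS_TV)}. \tag{1.1}$$

This problem is usually solved iteratively (Ngo et al. 2012; Ferrandi et al. 2024). Shi and Wu (2024) showed that if $X$ has full column rank, an orthonormal basis of $\mathrm{span}\{(X^T)^\dagger L_TY\}$ attains $\rho=1$. For large dense data they replaced $X$ by an RSVD approximation (Halko et al. 2011), and Li and Wu (2026) carried the approach over to tensors.

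Shi and Wu asked why this inexact solution works for recognition. They bounded its angle to the solution given by the exact truncated SVD (TSVD), and noted that their bound can exceed one. Even a small angle would leave open how well the TSVD solution itself recognizes new samples. The difficulty is that the subspace is computed from the same samples on which (1.1) is evaluated.

The closest earlier results concern regression. Boutsidis and Magdon-Ismail (2014) compare the RSVD and TSVD solutions under a singular value gap. Slawski (2017) and Mor-Yosef and Avron (2019) bound the risk of sketched regression for a fixed design. For a random design, Hucker and Wahl (2022) analyze the TSVD under sub-Gaussian assumptions, and Rudi et al. (2015) show that the size of a Nyström sample acts as a regularization parameter for bounded kernels. Romanov (2023) studies the RSVD in a spiked model. It is also known that principal component scores shrink on new samples (Lee et al. 2010), and that unsupervised preprocessing can bias error estimates (Moscovich and Rosset 2022). We know of no earlier recognition bound for the RSVD that holds for every distribution.

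We prove the following results.

- **A recognition bound (Theorem 3.1).** Take two classes, and apply the RSVD to $H_T$ with $\ell$ Gaussian vectors and $q$ power iterations. With probability at least $1-Ce^{-\ell}$, every $V$ in the computed subspace has nearest-centroid error at most
$$C\Big[\,1-\rho(V)+\frac{\ell}{n}+\Big(\frac{(1-\rho(V))\,\ell}{n}\Big)^{1/(q+2)}\Big]. \tag{1.2}$$
No dimension, moment, gap or condition number appears. For $k$ classes or uncentered data, the bound also involves the separation of the projected centroids.
- **Leading constant one (Theorem 3.2).** If $q+1=o(\log(n/(\ell+k)))$, the clipped squared loss on new samples is asymptotically at most the training loss.
- **A rank rule (Theorem 3.3).** With $q=0$, a simple stopping rule gives an error bounded in terms of the residual and degrees of freedom of the best ridge solution.
- **Sharpness (Theorems 2.1 and 4.1).** For two classes and unrestricted dimension, (1.2) is optimal up to the constant, and so is the condition on $q$. For the TSVD solution, trace ratio $1$ does not imply a small error.

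The randomized solution therefore has a guarantee that the solution it approximates lacks, and the guarantee weakens as the power iteration proceeds.

Section 2 describes the algorithm and the failure of the exact solutions. Section 3 proves the upper bounds, Sect. 4 proves the lower bounds, and Sect. 5 concludes. Arithmetic is exact throughout. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which in particular do not depend on $q$. Table 1 lists the notation.

**Table 1** Notation

| Notation | Description |
|---|---|
| $r,\ p,\ \ell=r+p$ | Target rank, oversampling, number of Gaussian vectors |
| $Z,\ K=Z^TZ$ | The decomposed matrix, $X$ or $H_T$, and its Gram matrix |
| $\lambda_1\ge\lambda_2\ge\cdots$ | Eigenvalues of $K$, continued by zeros, with $0^0=1$ |
| $P_A$ | Orthogonal projector onto $\mathrm{span}\{A\}$ |
| $\nu,\ \Vert\cdot\Vert_{(\nu)}$ | The exponent $2q+2$, and the Schatten $\nu$-norm |
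| $\tau_j(A)$ | $(\sum_{i>j}\lambda_i(A)^\nu)^{1/\nu}$ for positive semidefinite $A$ |

## 2 The training trace ratio and the recognition error

For $Z=X$, the following is the randomized algorithm of Shi and Wu (2024). We treat the centered choice $Z=H_T$ at the same time.

> **Algorithm 1** The randomized closed-form solution
>
> **Input:** $Z\in\{X,H_T\}$, $Y$, and integers $r\ge1$, $p\ge 0$, $q\ge0$.
> 1. Draw an $n\times\ell$ standard Gaussian matrix $\Omega$, independently of the data.
> 2. Compute an orthonormal basis $Q$ of $\mathscr Q=\mathrm{span}\{(ZZ^T)^qZ\Omega\}$.
> 3. Let $\widetilde Z$ be a best approximation of rank at most $r$ to $QQ^TZ$, obtained by truncating its SVD.
> 4. Return an orthonormal basis $V$ of $\mathrm{span}\{(\widetilde Z^T)^\dagger L_TY\}$.

Our upper bounds hold for all $V$ with columns in $\mathscr Q$, orthonormal or not. They therefore also cover any other solver used after Step 2.

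Let $M=[\mathbf m_1,\dots,\mathbf m_k]^T\in\mathbb R^{k\times s}$ contain class prototypes, for example the projected centroids. For a new sample $(\mathbf x,y)$, let $\mathrm{err}(V,M)$ be the probability that $\mathbf m_y$ is not the unique prototype nearest to $V^T\mathbf x$. Define
$$\mathscr L(V,M)=\mathbb E\min\{\|V^T\mathbf x-\mathbf m_y\|^2,1\},\qquad a=\|X^TV-YM\|_F^2,\qquad b=\|Z^TV\|_F^2 .$$
If $\delta=\min_{i\ne j}\|\mathbf m_i-\mathbf m_j\|>0$, we also put
$$\eta=\frac{a}{n\delta^2},\qquad \beta=\frac{b}{n\delta^2}. \tag{2.1}$$
For centroids and $Z=H_T$, we have $a=tr(V^TS_WV)$ and $b=tr(V^TS_TV)$, so $\eta=(1-\rho(V))\beta$. With two classes of sizes $n_1,n_2$, we also have $\beta=n_1n_2/(n^2\rho(V))\le 1/(4\rho(V))$.

We first show that the trace ratio of an exact solution can be misleading. Let $Z_r$ denote the TSVD of $Z$ with rank at most $r$.

**Theorem 2.1** *Let $Z=H_T$. For each $n$ there is a linearly separable two-class distribution for which the following holds with probability tending to one. For every $r\ge1$, the solution $\mathrm{span}\{(Z_r^T)^\dagger L_TY\}$ has trace ratio $1$, while its nearest-centroid and nearest-neighbor errors are at least $0.49$.*

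*Proof* With probability $0.495$, let $y=1$ and $\mathbf x=(\sqrt{2/n},\mathbf e_i)$, where $i$ is uniform on $\{1,\dots,n^3\}$. Otherwise let $y=2$ and $\mathbf x=\mathbf 0$. With probability tending to one, the sampled indices are distinct and the fraction $f$ of training samples in class 1 lies in $(0,1/2)$.

Put $\mathbf y=L_TY\mathbf e_1$. Then $K\mathbf y=(1-f)(1+2f)\mathbf y$. This eigenvalue exceeds $1$, and all other eigenvalues of $K$ are $0$ or $1$. Hence, for every $r\geq 1$, the solution is spanned by $\mathbf w=XY\mathbf e_1$.

The training scores $\mathbf w^T\mathbf x_i$ equal $1+2f$ in class 1 and $0$ in class 2, so $\rho=1$. A new sample of class 1 with an unseen index has score $2f<(1+2f)/2$, and both rules assign it to class 2. □

**Remark 2.1** The extra $1$ in the training score is the contribution of each sample to its own score. This is an extreme form of the shrinkage studied by Lee et al. (2010). In the RSVD, such contributions also create Gaussian noise in the training scores, and this noise is visible in $S_W$. The next section makes this precise.

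## 3 Recognition bounds for the randomized solution

### 3.1 Three lemmas

**Lemma 3.1** *Let $D$ be a fixed matrix with $n$ columns, and let $R\ge\ell$. With probability at least $1-2e^{-R}$,*
$$\big|\,\|D\Omega\mathbf c\|-\|D\|_F\,\big|\le4\sqrt R\,\|D\|_2\qquad\text{for all unit }\mathbf c\in\mathbb R^\ell .$$

*Proof* Let $\mathbf g$ be a standard Gaussian vector. By Gordon (1985), the expected minimum and maximum of $\|D\Omega\mathbf c\|$ lie within $\sqrt\ell\|D\|_2$ of $\mathbb E\|D\mathbf g\|$. By the Poincaré inequality, $\mathbb E\|D\mathbf g\|$ lies within $\|D\|_2$ of $\|D\|_F$. Both extrema are $\|D\|_2$-Lipschitz in $\Omega$, so Gaussian concentration adds at most $\sqrt{2R}\|D\|_2$. □

We use the double sample of Vapnik and Chervonenkis (1971). Draw $2n$ samples, with matrices $\widehat X$ and $\widehat Y$, and arrange them in $n$ pairs. Fair coins $\omega\in\{\pm1\}^n$ send one member of each pair to the training matrix $X$ and the other to a second matrix $X'$. The next two lemmas hold conditionally on the $2n$ samples.

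For a vector or matrix with $2n$ rows, the superscripts $+$ and $-$ select the rows belonging to $X$ and $X'$. Note that $\tau_j(A)$ is the distance in $\|\cdot\|_{(\nu)}$ from $A$ to the matrices of rank at most $j$. It is monotone in the semidefinite order, and $\tau_{i+j}(A+B)\le\tau_i(A)+\tau_j(B)$.

**Lemma 3.2** *For integers $j\ge0$, $N\ge2$ and $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\tau_{Nj+4N^2t}(X'X'^T)\le\frac N{N-1}\,\tau_j(XX^T).$$

*Proof* Write $G_\omega=XX^T$, so that $X'X'^T=G_{-\omega}$. Let $\theta$ be the least number for which $A=\{\omega:\tau_j(G_\omega)\le\theta\}$ has probability at least $e^{-t}$. Then $\tau_j(G_\omega)\ge\theta$ except with probability $e^{-t}$.

Define
$$d_A(\omega)^2=\min_\mu\sum_{i=1}^n\mu\{\omega':\omega_i'\ne\omega_i\}^2,$$
where $\mu$ ranges over probability measures on $A$. The convex distance inequality (Talagrand 1995, Theorem 4.1.1) states that $\mathbb P(A)\,\mathbb P(d_A^2\ge x)\le e^{-x/4}$. Hence $d_A(-\omega)^2<8t$ except with probability $e^{-t}$.

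In that case draw $\omega^1,\dots,\omega^N$ independently from a minimizing $\mu$. The expected number of coordinates where at least two of them differ from $-\omega$ is at most $\binom N28t\le4N^2t$. Fix a draw with at most $4N^2t$ such coordinates. Every other column of $X'$ is selected by at least $N-1$ of the $\omega^l$. Therefore
$$G_{-\omega}\preceq\frac1{N-1}\sum_{l=1}^NG_{\omega^l}+G',\qquad G'\succeq 0,\quad rank(G')\le4N^2t .$$
The left side of the claim is thus at most $N\theta/(N-1)$. □

Put $\phi(x)=x^2/(1+x^2)$ and $\Phi(\mathbf v)=\sum_i\phi(v_i)$. We will use
$$\tfrac12\min\{x^2,1\}\le\phi(x)\le\min\{x^2,1\},\quad \phi(x+x')\le2\phi(x)+2\phi(x'),\quad|\phi'|\le1,\quad\phi''\le2 .$$

The next lemma avoids the logarithm that a counting argument would give. Its proof combines Gaussian smoothing, as in Audibert and Catoni (2011) and Oliveira (2016), with a leverage score computation as in Cohen et al. (2015).

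**Lemma 3.3** *Let $\mathscr U\subset\mathbb R^{2n}$ be a subspace that does not depend on the coins. With probability at least $1-e^{-t}$,*
$$\Phi(\mathbf v)\le20\,\Phi(\mathbf v^+)+820\dim(\mathscr U)+10t\qquad\text{for all }\mathbf v\in\mathscr U .$$

*Proof* Parametrize $\mathscr U$ by $v_i=\mathbf z_i^T\boldsymbol\theta$ with $\boldsymbol\theta\in\mathbb R^{\dim(\mathscr U)}$. Fix $\xi>0$, and put $G_A=\xi I+\sum_{i\in A}\mathbf z_i\mathbf z_i^T$. Define a measure $\mu_0$ on pairs $(A,\boldsymbol\theta')$ as follows. Each index enters $A$ independently with probability $1/41$, and then $\boldsymbol\theta'\sim N(\mathbf 0,G_A^{-1})$. Let $\mathbf v'$ be the vector with parameter $\boldsymbol\theta'$.

Since $e^{-x}\le1-0.6x$ on $[0,1]$, we have $\mathbb E_\omega\exp(0.3\Phi(\mathbf v')-\Phi(\mathbf v'^+))\le1$ for each fixed $\mathbf v'$. We apply Markov's inequality and the variational formula for relative entropy. With probability at least $1-e^{-t}$, every probability measure $\mu$ satisfies
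$$\mathbb E_\mu\big[0.3\Phi(\mathbf v')-\Phi(\mathbf v'^+)\big]\le KL(\mu\|\mu_0)+t. \tag{3.1}$$

Given $\mathbf v$, let $A_0=\{i:|v_i|\le1\}$. Under $\mu$, let only the indices of $A_0$ enter $A$, again with probability $1/41$, and let $\boldsymbol\theta'\sim N(\boldsymbol\theta,G_A^{-1})$. Then
$$KL(\mu\|\mu_0)=|A_0^c|\log\frac{41}{40}+\frac1{82}\sum_{i\in A_0}v_i^2+\frac\xi2\|\boldsymbol\theta\|^2\le\frac{\Phi(\mathbf v)}{20}+\frac\xi2\|\boldsymbol\theta\|^2 .$$
By symmetry of the Gaussian, $\mathbb E_\mu\Phi(\mathbf v')\ge\Phi(\mathbf v)/2$.

For $i\notin A_0$ we have $\phi(v_i')\le1\le2\phi(v_i)$. For $i\in A_0$, put $h_i=\mathbf z_i^TG_A^{-1}\mathbf z_i$. Jensen's inequality and the Sherman–Morrison formula give
$$\mathbb E_\mu\phi(v_i'-v_i)\le\mathbb E_\mu\frac{h_i}{1+h_i}\le\mathbb E_\mu\,\mathbf z_i^TG_{A\cup\{i\}}^{-1}\mathbf z_i=41\,\mathbb E_\mu[h_i1_{i\in A}].$$
As $\sum_{i\in A}h_i\le\dim(\mathscr U)$, it follows that $\mathbb E_\mu\Phi(\mathbf v'^+)\le2\Phi(\mathbf v^+)+82\dim(\mathscr U)$.

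Now (3.1) gives the claim with an extra term $5\xi\|\boldsymbol\theta\|^2$. The event that this weaker claim holds for all $\boldsymbol\theta$ decreases as $\xi\downarrow0$, which removes the extra term. □

### 3.2 A bound on the recognition error

**Theorem 3.1** *Let the distribution be arbitrary, let $Z\in\{X,H_T\}$ and $q\ge0$, and fix an integer $R\ge\ell+k$. With probability at least $1-Ce^{-R}$, every $V$ with columns in $\mathscr Q$ and every $M$ satisfy*
$$n\,\mathscr L(V,M)\le C\big[a+R+(b^qaR)^{1/(q+2)}\big]. \tag{3.2}$$
*On the same event, whenever $\delta>0$,*
$$\mathrm{err}(V,M)\le C\Big[\eta+\frac Rn+\Big(\frac{\beta^q\eta R}{n}\Big)^{1/(q+2)}\Big]. \tag{3.3}$$

*Proof* Put $j=65R$. We may assume $n\ge j$, since otherwise both bounds are trivial. We first take $s=1$, so that $V=\mathbf w=ZK^q\Omega\mathbf c$ and $M=\mathbf m\in\mathbb R^k$. Each estimate below holds for all $\mathbf c$ and $\mathbf m$ at once, outside an event of probability $O(e^{-R})$.

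(i) *The training residual controls the tail of the spectrum.* Define
$$T=(j-k)\lambda_j^\nu+\sum_{i>j}\lambda_i^\nu,\qquad\text{so that}\qquad\tau_j(K)^\nu\le T,\quad\lambda_j^\nu\le\frac T{64R}.$$
The vectors $X^T\mathbf w$ and $Z^T\mathbf w=K^{q+1}\Omega\mathbf c$ differ by a multiple of $\mathbf 1\in\mathrm{span}\{Y\}$. Hence $a\ge\|(I-P_Y)K^{q+1}\Omega\mathbf c\|^2$.

The $i$-th singular value of $(I-P_Y)K^{q+1}$ is at least $\lambda_{i+k}^{q+1}$. Lower it to $\min\{\lambda_{i+k},\lambda_j\}^{q+1}$, keeping the singular vectors. The resulting matrix has squared Frobenius norm $T$ and squared 2-norm at most $T/(64R)$. Lemma 3.1 gives
$$T\|\mathbf c\|^2\le4a. \tag{3.4}$$

(ii) *The residual on the double sample is close to a fixed subspace.* Let $\widehat K=\widehat X^T\widehat X$ have eigenvalues $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$, and put $h=3(j+1)+16R$. Since $XX^T-ZZ^T$ has rank at most one, $\tau_{j+1}(XX^T)\le\tau_j(K)$. Lemma 3.2 with $N=2$ and $t=R$ then gives $\tau_h(\widehat K)\le3T^{1/\nu}$.

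For an integer $J\ge R$, let $B_J$ be $\widehat K$ with its $h+J$ largest eigenvalues set to zero. Then
$$\|B_J\|_{(\nu)}\le3T^{1/\nu},\qquad\|B_J\|_2\le3(T/J)^{1/\nu}. \tag{3.5}$$
The subspace $\mathscr U_J=\mathrm{span}\{\widehat K-B_J,\widehat Y\}$ has dimension $O(J)$ and does not depend on the coins.

Write $Z=\widehat XE$ with $\|E\|_2\le1$, and let $\Pi$ project onto $j$ leading eigenvectors of $K$. The residual $\mathbf v=\widehat X^T\mathbf w-\widehat Y\mathbf m$ satisfies $\|\mathbf v^+\|^2=a$. It splits as
$$\mathbf v=\mathbf u+\mathbf f+D_J\Omega\mathbf c,\qquad\mathbf u\in\mathscr U_J,\quad\mathbf f=B_JEK^q\Pi\Omega\mathbf c,\quad D_J=B_JEK^q(I-\Pi). \tag{3.6}$$
By (3.5) and Hölder's inequality for Schatten norms, with $1/\nu+q/\nu=1/2$,
$$\|D_J\|_F^2\le9T,\qquad R\|D_J\|_2^2\le9T(R/J)^{1/(q+1)}. \tag{3.7}$$
Lemma 3.1 for $D_R$ and (3.4) yield
$$\|D_J\Omega\mathbf c\|\le\|D_R\Omega\mathbf c\|\le30\sqrt a\qquad\text{for all }J\ge R.$$

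To bound $\mathbf f$, put $\mathbf z=\Pi\Omega\mathbf c$. Lemma 3.1 gives $\|\mathbf z\|^2\le169R\|\mathbf c\|^2$, and clearly $\|K^{q+1}\mathbf z\|^2\le b$. By Hölder's inequality, $\|K^q\mathbf z\|^2\le b^{q/(q+1)}\|\mathbf z\|^{2/(q+1)}$. Together with (3.4) and (3.5), this gives
$$\|\mathbf f\|^2\le C\,(b^qaR/J)^{1/(q+1)}. \tag{3.8}$$

(iii) *We choose $J$.* Apply Lemma 3.3 to every $\mathscr U_J$, $J\geq R$, with $t=J$. The failure probabilities sum to at most $2e^{-R}$. Put $\Lambda=(b^qaR)^{1/(q+2)}$ and take $J=\max\{R,\lceil\Lambda\rceil\}$. Then $\|\mathbf f\|^2\le C\Lambda$, so $\|\mathbf v-\mathbf u\|^2\le C(a+\Lambda)$. Consequently,
$$\Phi(\mathbf v^-)\le2\Phi(\mathbf u)+2\|\mathbf v-\mathbf u\|^2\le C\big(\|\mathbf u^+\|^2+J+a+\Lambda\big)\le C_1(a+R+\Lambda) \tag{3.9}$$
for an absolute constant $C_1\ge4$.

(iv) *We pass to the population and to general $s$.* Suppose that the training samples and $\Omega$ admit a pair $(\mathbf c,\mathbf m)$ with
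$$\mu:=n\,\mathbb E\phi(\mathbf w^T\mathbf x-m_y)>2C_1(a+R+\Lambda).$$
By continuity, it suffices to consider rational pairs. Given the training samples and $\Omega$, the sum $\Phi(\mathbf v^-)$ has mean $\mu\ge8$ and variance at most $\mu$. By Chebyshev's inequality it violates (3.9) with probability at least $1/2$. Hence such a pair exists with probability $O(e^{-R})$.

For general $V$ and $M$, apply the resulting bound to $\mathbf w=V\boldsymbol\zeta$ and $\mathbf m=M\boldsymbol\zeta$, and average over a standard Gaussian $\boldsymbol\zeta\in\mathbb R^s$. On the left, $\mathbb E\phi(\boldsymbol\zeta^T\mathbf z)\ge0.15\min\{\|\mathbf z\|^2,1\}$ for every $\mathbf z$. The right side is concave in $(a,b)$, so Jensen's inequality gives (3.2).

Finally, an error forces $\|V^T\mathbf x-\mathbf m_y\|\ge\delta/2$. Applying (3.2) to $(2V/\delta,2M/\delta)$ gives (3.3). □

**Remark 3.1** For two classes, centroids and $Z=H_T$, (3.3) gives (1.2), which is trivial when $\rho(V)<1/2$. For $q=0$ the bound is $C(\eta+R/n)$. This is the rate one expects from a subspace fixed in advance, although $\mathscr Q$ depends on every training sample.

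**Remark 3.2** Suppose that every class occurs in the training set and that each projected training sample lies within $\delta/4$ of its prototype. Then the nearest-neighbor rule errs only if $\|V^T\mathbf x-\mathbf m_y\|\ge\delta/4$, so it also obeys (3.3). Without this condition we make no claim about that rule.

### 3.3 A bound with leading constant one

When the classes overlap, the constant in front of $a$ makes (3.2) uninformative. The next theorem removes it.

**Theorem 3.2** *For each $\varepsilon\in(0,1)$ there is a $\gamma>0$, depending only on $\varepsilon$, with the following property. In the setting of Theorem 3.1, suppose that $(R/n)^{1/(q+1)}\le\gamma$. Then, with probability at least $1-Ce^{-R}$, every $V$ with columns in $\mathscr Q$ and every $M$ satisfy*
$$\mathscr L(V,M)\le(1+\varepsilon)\frac an+\varepsilon\Big(1+\frac bn\Big). \tag{3.10}$$

*Proof* Let $N$ be a large integer, $L=N^3$ and $\gamma=L^{-L-1}$. Take $s=1$ first, keep the notation of the last proof, and put $\Delta=(n+a+b)/N$. Below, $J$ depends on the coins but not on $\Omega$. We therefore require each statement about the coins for all $J\ge R$, with failure probability $O(e^{-J})$ for each.

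(i) *We isolate a well-spread Gaussian part.* Put $J_l=RL^{l(q+1)}$ for $0\le l\le L$, so that $J_l\le n/L$. Hölder's inequality gives $\sum_{i\geq 1}\widehat\lambda_{h+i}^2\lambda_{j+i}^{2q}\le9T$. Hence, for some $l\ge1$, the terms with $J_{l-1}<i\le J_l$ sum to at most $9T/L$. Take $J=J_l$.

We have $\sigma_i(D_J)\le\|B_J\|_2\lambda_{j+i}^q$, and $\|B_J\|_2\le\widehat\lambda_{h+i}$ for $i\le J$. Using (3.5) and Hölder's inequality for $i\le J_{l-1}$, we obtain
$$\sum_{i\le J}\sigma_i(D_J)^2\le9T(J_{l-1}/J)^{1/(q+1)}+9T/L=18T/L .$$
Let $D$ be $D_J$ with its $J$ largest singular values set to zero. Then
$$J\|D\|_2^2\le18T/L. \tag{3.11}$$
By Lemma 3.1, (3.4) and (3.7), $\|(D_J-D)\Omega\mathbf c\|^2=O(a/L)$. With (3.8), the splitting (3.6) becomes
$$\mathbf v=\mathbf u+\mathbf g+\mathbf f',\qquad\mathbf g=D\Omega\mathbf c,\quad\|\mathbf g\|^2=O(a),\quad\|\mathbf f'\|^2=O((a+b)/L). \tag{3.12}$$

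(ii) *The Gaussian part is essentially no larger on new samples.* For $J_*=h+j+2J+1$, the blocks $D^+$ and $D^-$ differ from $K^{q+1}$ and $X'^TZK^q$, respectively, by matrices of rank at most $J_*$. Put $\tau=\tau_{J_*}(K)$. Then $\|D^+\|_F^2\ge\tau^\nu$ and $\tau^\nu\le T$.

Lemma 3.2 with $t=J$ gives $\tau_{J'}(X'X'^T)\le N\tau/(N-1)$ for some $J'=O(N^2J)$. In the product $X'^TZK^q$, remove the $J'$ largest singular values of $X'$ and the $J_*$ largest of $ZK^q$. Apply Hölder's inequality with exponents $2\nu$ and $2\nu/(\nu-1)$. The remaining product has squared Frobenius norm at most $N\tau^\nu/(N-1)$.

This product differs from $D^-$ by a matrix of rank $O(N^2J)$. By (3.11),
$$\|D^-\|_F^2\le\frac{N\tau^\nu}{N-1}+O(N^2J)\|D\|_2^2\le\|D^+\|_F^2+O(T/N).$$
Lemma 3.1 for $D^+$ and $D^-$, together with (3.4), now gives
$$\|\mathbf g^-\|^2\le\|\mathbf g^+\|^2+O(\Delta). \tag{3.13}$$

(iii) *The cross terms are small.* Let $P$ project onto $\{\mathbf u^+:\mathbf u\in\mathscr U_J\}$. It has rank $O(J)$, so (3.11) and Lemma 3.1 give $\|P\mathbf g^+\|^2=O(a/L)$. Also $\|\mathbf u^+\|^2=O(a+b)$ by (3.12). Expanding $a=\|\mathbf v^+\|^2$ yields
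$$\|\mathbf u^+\|^2+\|\mathbf g^+\|^2\le a+O(\Delta). \tag{3.14}$$

The functions $i\mapsto\arctan u_i$, $\mathbf u\in\mathscr U_J$, form a bounded VC-subgraph class of index $O(J)$. They therefore have a Euclidean $\sqrt n/N$-net of size $\exp(O(J\log N))$, which does not depend on the coins (van der Vaart and Wellner 1996, Theorem 2.6.7 and Lemmas 2.6.15, 2.6.18). Both $\phi(x)$ and $\phi'(x)$ are Lipschitz functions of $\arctan x$.

On the net, Hoeffding's inequality gives $\Phi(\mathbf u^-)-\Phi(\mathbf u^+)=O(\sqrt{nJ\log N})$. For each net point, $(D^-\Omega)^T\phi'(\mathbf u^-)$ is a centered Gaussian vector in $\mathbb R^\ell$ with covariance at most $n\|D\|_2^2I$. By a union bound, all these vectors have norm $O(\|D\|_2\sqrt{nJ\log N})$. Using $J\le n/L$, (3.4) and (3.11), and passing from the net to all of $\mathscr U_J$, we get
$$\Phi(\mathbf u^-)\le\|\mathbf u^+\|^2+O(\Delta),\qquad\phi'(\mathbf u^-)^T\mathbf g^-=O(\Delta). \tag{3.15}$$

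(iv) *We combine the estimates.* Since $|\phi'|\le1$ and $\phi''\le2$, (3.12)–(3.15) give
$$\Phi(\mathbf v^-)\le\Phi(\mathbf u^-)+\phi'(\mathbf u^-)^T\mathbf g^-+\|\mathbf g^-\|^2+\sqrt n\|\mathbf f'\|\le a+O(\Delta).$$
Given the training samples and $\Omega$, the variance of $\Phi(\mathbf v^-)$ is at most $n/4$, and $\sqrt n\le\Delta$. As in the last proof, it follows that $n\,\mathbb E\phi(\mathbf w^T\mathbf x-m_y)\le a+O(\Delta)$ for all $\mathbf c$ and $\mathbf m$.

Apply this to $\mathbf w=V\boldsymbol\zeta/t$ and $\mathbf m=M\boldsymbol\zeta/t$ with $t^2=\sqrt N$. From $\phi(x)\ge x^2-x^4$ and monotonicity in $\|\mathbf z\|$,
$$t^2\,\mathbb E\phi(\boldsymbol\zeta^T\mathbf z/t)\ge(1-3/t^2)\min\{\|\mathbf z\|^2,1\}.$$
Hence $(1-3/\sqrt N)\,n\mathscr L(V,M)\le a+C(n\sqrt N+a+b)/N$. A sufficiently large $N=N(\varepsilon)$ gives (3.10). □

**Remark 3.3** Take $Z=X$, $M=I$, and let $V$ be the least squares fit to $Y$ in $\mathscr Q$. Then $a,b\le n$, so the clipped test loss exceeds the training loss by at most $3\varepsilon$. If $q+1=o(\log(n/(\ell+k)))$, the choice $R=\lceil\sqrt{n(\ell+k)}\rceil$ lets both $\varepsilon$ and the failure probability tend to zero, uniformly over all distributions and dimensions.

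### 3.4 An algorithm for choosing the target rank

For $q=0$, Theorem 3.1 suggests increasing the rank until it exceeds the squared residual.

> **Algorithm 2** A randomized algorithm with automatic rank
>
> **Input:** $X$, $Y$, and an even integer $\ell_0\ge\max\{k,8\}$ that sets the confidence level.
> 1. For $\ell=\ell_0,2\ell_0,4\ell_0,\dots$, draw an $n\times\ell$ standard Gaussian $\Omega$ and form $F=X\Omega(X^TX\Omega)^\dagger Y$.
> 2. Stop at the first $\ell=\widehat\ell$ with $\|X^TF-Y\|_F^2\le\ell$.
> 3. Classify $\mathbf x$ by the largest entry of $F^T\mathbf x$.

The loop stops at the latest when $\ell\ge n=\|Y\|_F^2$. We compare it with the ridge solution $F_\alpha=X(K+\alpha I)^{-1}Y$, where $K=X^TX$, on which spectral regression discriminant analysis is based (Cai et al. 2008). Put $df(\alpha)=\sum_i\lambda_i^2/(\lambda_i+\alpha)^2$.

**Theorem 3.3** *For every distribution, with probability at least $1-Ce^{-\ell_0/2}$,*
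$$\mathrm{err}(F,I)\le\frac{C\widehat\ell}n\qquad\text{and}\qquad\widehat\ell\le C\inf_{\alpha>0}\big\{\|X^TF_\alpha-Y\|_F^2+df(\alpha)+\ell_0\big\}.$$

*Proof* For the first bound, apply (3.3) with $q=0$, $M=I$ and $R=2\ell$ to each $\ell$ in the list, and use a union bound.

For the second, condition on the data and fix $\alpha$ attaining the infimum up to a factor two. Let $\ell=2h$ be the first value in the list with
$$\ell\ge8\,df(\alpha)\qquad\text{and}\qquad \ell\ge33^2\|X^TF_\alpha-Y\|_F^2.$$
It suffices to show that the loop has stopped by then, and we may assume $\ell<n$.

The first condition implies $\lambda_{h+1}\le\alpha$ and $\sum_{i>h}\lambda_i^2\le h\alpha^2$. By Halko et al. (2011, Theorem 10.8), with target rank and oversampling both equal to $h$,
$$\|(I-P_{K\Omega})K\|_2\le21\lambda_{h+1}+11\Big(\frac1h\sum_{i>h}\lambda_i^2\Big)^{1/2}\le32\alpha$$
except with probability $3e^{-h}$. Write $Y=KA+\alpha A$, where $\alpha A=Y-X^TF_\alpha$. Then $\|(I-P_{K\Omega})Y\|_F\le33\|\alpha A\|_F\le\sqrt\ell$. □

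**Remark 3.4** The rank at which the algorithm stops is itself a bound on the error. The comparison is with the squared residual of the ridge solution, not with its misclassification rate.

## 4 Sharpness of the bounds

We now show that the output of Algorithm 1 attains (3.3).

**Theorem 4.1** *There are absolute constants $c_1>0$ and $n_0$ with the following property. Let $n\ge n_0$, $3\le r\le\ell$, $5\le\ell\le n$, $q\ge0$, $\eta_0\in(0,1]$ and $Z\in\{X,H_T\}$. There is a two-class distribution in dimension at most $n^3+3$ for which, with probability at least $1/2$, the output $V$ of Algorithm 1 and its centroids $M$ satisfy $\rho(V)\ge1-\eta_0$, $\eta\le\eta_0$, $\beta\le1$ and*
$$\mathrm{err}(V,M)\ge c_1\Big[\eta_0+\frac rn+\Big(\frac{\eta_0\ell}n\Big)^{1/(q+2)}\Big]. \tag{4.1}$$

*Proof* Put $\mathbf y=L_TY\mathbf e_1$. The output spans $\mathbf w=(\widetilde Z^T)^\dagger\mathbf y$, and $Z^T\mathbf w=\widetilde P\mathbf y$, where $\widetilde P$ projects onto the row space of $\widetilde Z$. Suppose that both classes have at least $n/3$ training samples and that
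$$\|Z^T\mathbf w-\mathbf y\|^2\le10^{-4}\eta_0n. \tag{4.2}$$
Since $2n/9\le\|\mathbf y\|^2\le n/4$, the direction $\mathbf w$ then has
$$a\le10^{-4}\eta_0n,\qquad\mathbf w^TS_T\mathbf w\ge n/5,\qquad b\le n/4,\qquad\delta\ge1/2. \tag{4.3}$$
This gives the claims on $\rho$, $\eta$ and $\beta$. It remains to give one example for each term of (4.1). In each example both classes have probability $1/2$, and $c_0$ is a small absolute constant.

**Example 1** (*the term $\eta_0$*). Let $\mathbf x$ be uniform on $\{\mathbf e_1,\mathbf e_2\}$, and let $y$ be its index, flipped with probability $c_0\eta_0$. Then $\widetilde Z=Z$ almost surely. The left side of (4.2) is at most the number of flips, so (4.2) holds with probability $0.9$ by Markov's inequality. Every classifier has error at least $c_0\eta_0$.

**Example 2** (*the term $r/n$*). With probability $c_0r/n$, let $\mathbf x$ be uniform on $\{\mathbf e_3,\dots,\mathbf e_{n^3+2}\}$ with a uniformly random label. Otherwise let $(\mathbf x,y)$ be $(\mathbf e_1,1)$ or $(\mathbf e_2,2)$ with equal probability. With probability $0.9$ there are at most $r-2$ rare training samples, all distinct. Then $\widetilde Z=Z$ and $Z^T\mathbf w=\mathbf y$. Every classifier has error at least $c_0r/(2n)$.

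**Example 3** (*the last term*). Put $\pi=c_0(\eta_0\ell/n)^{1/(q+2)}$. We may assume that $\pi\ge c_0\eta_0$ and that $\pi n$ exceeds a large constant, since otherwise the first two examples suffice. Put
$$t=\pi^{-1/2},\qquad\kappa=3\pi n/t,\qquad\mathbf h=(t,-t-1,1)^T .$$
Choose $\boldsymbol\xi_1,\boldsymbol\xi_2,\boldsymbol\xi_3\in\mathbb R^3$ with Gram matrix $\Gamma=(\kappa\mathbf h\mathbf h^T+\pi I)^{-1}$. The distribution has three groups:

| Group | Probability | Sample | Label |
|---|---|---|---|
| 1 | $1/2-\pi$ | $(\boldsymbol\xi_1,\mathbf 0)$ | 1 |
| 2 | $1/2$ | $(\boldsymbol\xi_2,\mathbf 0)$ | 2 |
| 3 | $\pi$ | $(\boldsymbol\xi_3,\mathbf e_i)$, $i$ uniform on $\{1,\dots,n^3\}$ | 1 |

With probability $0.9$, the group sizes satisfy $n_1,n_2\ge n/3$ and $\pi n/2\le n_3\le2\pi n$, and the sampled indices are distinct. We condition on such a sample.

(i) *The spectrum.* Let $W\in\{0,1\}^{n\times3}$ be the group indicator matrix. Then $X^TX$ is the sum of $W\Gamma W^T$ and the coordinate projector onto group 3. Put $\mathscr E=\mathrm{span}\{W\}$ if $Z=X$, and $\mathscr E=\mathrm{span}\{L_TW\}$ if $Z=H_T$.

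The space $\mathscr E$ contains $\mathbf y$ and is invariant under $K$. On $\mathscr E^\perp$, the matrix $K$ acts as a projector $P'$ of rank $n_3-1$. On $\mathscr E$, its eigenvalues are at least
$$\Big(\sum_{g=1}^3\frac{(\Gamma^{-1})_{gg}}{n_g}\Big)^{-1}\ge\theta:=\frac1{54\sqrt\pi}\ge2 .$$

(ii) *The exact solution.* Let $\boldsymbol\alpha=K^\dagger\mathbf y\in\mathscr E$, with value $\alpha_g$ on group $g$. We claim that $\alpha_3\ge1$. For some scalar $\mu$, the equation $K\boldsymbol\alpha=\mathbf y$ reads
$$(n_1\alpha_1,n_2\alpha_2,n_3\alpha_3)^T=\Gamma^{-1}(1+\mu,\ \mu,\ 1+\mu-\alpha_3)^T .$$
Its last row is
$$n_3\alpha_3=\kappa(t+1-\alpha_3)+\pi(1+\mu-\alpha_3).$$
If $Z=X$, then $\mu\ge-1$. If $Z=H_T$, then $\mathbf 1^T\boldsymbol\alpha=0$ gives $1+\mu-\alpha_3=(1-2\alpha_3)/3$. In either case, $\alpha_3<1$ would imply $n_3\alpha_3>3\pi n-\pi>n_3$, a contradiction.

(iii) *The randomized solution.* Let $\Omega_1$ be the component of $\Omega$ in $\mathscr E$. It is independent of $P'\Omega$, and the mean of an inverse Wishart matrix gives
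$$\mathbb E\|P'\Omega\Omega_1^\dagger\|_F^2\le3n_3/(\ell-4).$$
For a unit vector $\mathbf f\in\mathscr E$, put $\boldsymbol\psi=K^q\Omega\Omega_1^\dagger(K^\dagger)^{q+1}\mathbf f$. With probability $0.9$, for all such $\mathbf f$,
$$K\boldsymbol\psi=\mathbf f+\mathbf z,\qquad\mathbf z=P'\mathbf z,\qquad\|\mathbf z\|^2\le\varepsilon_0^2:=C\pi n\theta^{-\nu}/\ell .$$

The matrix $\widetilde K=Z^TQQ^TZ\preceq K$ commutes with $\widetilde P$, and $\|\widetilde K(I-\widetilde P)\|_2\le\lambda_{r+1}\le1$. Since $Z\boldsymbol\psi\in\mathscr Q$, we have $\widetilde K\boldsymbol\psi=K\boldsymbol\psi$. Moreover, $\boldsymbol\psi-K^\dagger\mathbf f-\mathbf z$ is a null vector of $K$, and hence of $\widetilde K$. Thus
$$(I-\widetilde P)(\mathbf f+\mathbf z)=\widetilde K(I-\widetilde P)(K^\dagger\mathbf f+\mathbf z).$$
The norm $\chi$ of $I-\widetilde P$ on $\mathscr E$ therefore satisfies $\chi\le2\varepsilon_0+\chi/\theta$, so $\chi\le4\varepsilon_0$. For $\boldsymbol\varrho=Z^T\mathbf w-\mathbf y$ this gives
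$$\|\boldsymbol\varrho\|^2\le(C\pi)^{q+2}n^2/\ell=(Cc_0)^{q+2}\eta_0n\le(Cc_0)^2\eta_0n .$$
For small $c_0$, (4.2) holds. Since $c_0\eta_0\le\pi$, we also have $\|\boldsymbol\varrho\|^2\le n_3/400$.

(iv) *The error.* Shift all scores by one constant so that the training scores are $Y\mathbf e_1+\boldsymbol\varrho$. The two centroids are then within $1/20$ of $1$ and $0$. We have $\mathbf w=X\boldsymbol\alpha'$ with $\boldsymbol\alpha'=\boldsymbol\alpha+K^\dagger\boldsymbol\varrho$ and $\|K^\dagger\|_2\le1$.

Consider a new sample of group 3 with an unseen index. For each training sample $i$ of that group, its score equals the score of $\mathbf x_i$ minus $\alpha_i'$. Averaging over $i$ shows that this score is at most
$$(1+1/20)-(\alpha_3-1/20)\le1/10.$$
The sample is assigned to class 2, so the error is at least $\pi/2$. □

**Remark 4.1** If $p\le r$, then (4.1) matches (1.2) up to an absolute constant for every $q$. Steps (i), (ii) and (iv), with $\boldsymbol\varrho=\mathbf 0$ and a small constant $\pi$, also cover the uncentered TSVD solution of any rank $r\ge3$. It has trace ratio $1$ and an error bounded away from zero.

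**Remark 4.2** The condition in Theorem 3.2 is necessary for two classes and $5\le\ell\le n$. Suppose that $(\ell/n)^{1/(q+1)}\ge\gamma$. By (4.1) and (4.3), with probability at least $1/2$ there is a direction in $\mathscr Q$ with $a\le\eta_0n$, $b\le n/4$ and $\mathscr L\ge c_1\gamma\sqrt{\eta_0}/16$. For $\eta_0=(c_1\gamma/64)^2$ this means $\mathscr L\ge4\eta_0$, so (3.10) fails with $\varepsilon=\eta_0$. In particular, the guarantee is lost for $q$ of order $\log n$, the choice that makes gap-free spectral norm bounds nearly optimal (Halko et al. 2011).

## 5 Concluding remarks

A solution that separates the training classes well in a small RSVD subspace also separates new samples well, for every distribution, as long as few power iterations are used. For two classes we determined the worst-case error up to an absolute constant, together with the range of $q$ in which the training loss remains reliable.

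These results do not say that the RSVD always recognizes better than the TSVD. They say that its training criterion can be trusted without holding out data.

Some limitations remain. The constants are large, and the threshold $\gamma$ in Theorem 3.2 is very small. The lower bounds use rank-deficient data with $d$ of order $n^3$, so better bounds may hold when $d$ is proportional to $n$. The nearest-neighbor rule is covered only under the condition of Remark 3.2. Algorithm 2 has not been tested numerically.
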